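\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\integer}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\CC}{\mathcal{CC}}
\newcommand{\CCRC}{\mathcal{CC}_{\textup{RC}}}
\newcommand{\ag}[2]{#1^{[#2]}}
\newcommand{\nI}[1]{\|#1\|_{\infty}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\algbox}[3]{\par\medskip\noindent
\fbox{\parbox{.96\linewidth}{\textbf{Name:} #1\\
\textbf{Goal:} #2\par\smallskip\hrule\smallskip #3}}\par\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{Distributed diameter reduction and the price of\\
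limited communication in minimum time rendezvous}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much time first order agents in $\real^d$ lose in
reaching rendezvous because their communication range is limited. Let
$\eps\le1$ be the ratio of the control bound to the range, and let $T^*$ be
the centralized minimum time. Notarstefano and Bullo gave laws that approach
$T^*$ as $\eps\to0$ for a fixed number of agents. We give a law, with messages
of two points, that needs at most $T^*+C\min\{D,\eps^{1/d}T^*\}$ rounds from
every connected configuration. Here $D$ is the diameter of the initial graph
and $C$ depends only on $d$. For inputs bounded in the Euclidean norm and
$d\ge2$, we prove a matching lower bound for arbitrary laws, so the best
approximation factor is $1+\Theta(\eps^{1/d})$. For the infinity norm the same
upper bound holds, and we prove a lower bound $1+\Omega(\eps^{1/(d-1)})$.
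\end{abstract}

\section{Introduction}
In a robotic network, communication determines where the agents should move,
and motion determines who can communicate. Minimum time rendezvous shows this
coupling in its simplest form. With full information, the agents head for the
center of their minimal enclosing ball or orthotope. With limited range, they
have to find this center first. In this paper we ask how much time must be
lost in finding it.

Rendezvous with limited range goes back to Ando and coworkers~\cite{Ando}. The
minimum time problem was posed by Notarstefano and Bullo~\cite{NB06}. Their
main result \cite[Theorem~V.2]{NB06} says that two laws, based on the
\emph{FloodMEB} and \emph{FloodMEO} algorithms, approach the centralized
optimum as the control bound vanishes, for a fixed number $n$ of agents. For
inputs bounded in the infinity norm, it also says that the worst case time has
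the same order as the worst case centralized time. The approach was extended
to other formations in~\cite{NB11}, again with optimality in the limit of
vanishing displacement. Hu and Chen~\cite{HC} compute the optimal meeting
point asymptotically by alternating projections.

Time bounds in terms of the Euclidean diameter $\Delta$ are known in related
models with weaker agents. Memoryless agents without a compass can gather in
$O(\Delta^2)$ rounds~\cite{Castenow}. In the plane, a factor $O(\log\Delta)$
from the optimum is achieved in continuous time in~\cite{KKM}, and $O(\Delta)$
rounds are achieved with a common axis and an enlarged viewing range
in~\cite{PS}. Linear time for communicating agents placed at random in a disk
is proved in~\cite{HMZ}. We know of no earlier law whose approximation factor
tends to one uniformly over all connected configurations, and of no lower
bound on the rate of such convergence.

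The obstacle to uniformity is the following. Take the range as unit of length,
let $\eps$ be the control bound, and let $R$ be the radius of the
configuration. The centralized time is $T^*=\lceil R/\eps\rceil$. However, the
diameter $D$ of the communication graph can be of order $R^d$. For fixed
$\eps$ and $d\ge2$, even one flooding of this graph can therefore take
arbitrarily many times longer than the optimal motion.

Our main result is a law with rendezvous time at most
\begin{equation}\label{eq:main}
T^*+C\min\{D,\;R^d,\;\eps^{1/d}R/\eps\},
\end{equation}
where $C$ depends only on $d$. It covers both graphs and both input sets
of~\cite{NB06}, and the number of variables sent and stored by an agent does
not depend on $n$. Thus the restriction to fixed $n$ in
\cite[Theorem~V.2]{NB06} is removed, and the worst case constant factor
becomes a factor $1+C\eps^{1/d}$ on every instance. For Euclidean inputs and
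$d\ge2$, we show that \eqref{eq:main} is optimal in the worst case up to
constants, even among randomized laws with unlimited messages and memory.

The law rests on two ideas. First, the agents spend a small part of their
motion on rebuilding the network so that its diameter becomes small. Second,
they shrink the configuration toward the current iterate of an optimization
method, so that they pay for the sum of its errors rather than for the number
of its iterations. Several known tools are used: flooding~\cite{Lynch}, the
ellipsoid method~\cite{GLS}, clustering around a ruling set~\cite{AGLP}, and
the existence of short networks through points of a cube~\cite{Few}. Cutting
planes have been used in distributed optimization, e.g., in~\cite{BNA,VWW}.
Meetings on overlapping grids of growing size have been used for
location-aware agents in~\cite{Collins}.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:central} studies
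centralized rendezvous when the center is known only approximately.
Section~\ref{sec:algs} presents three distributed algorithms.
Section~\ref{sec:law} combines them into a control and communication law and
proves the upper and lower bounds. Section~\ref{sec:concl} lists what remains
open.

\section{Preliminary developments}\label{sec:prelim}
This section sets up the notation and the network model, which is that
of~\cite{NB06}.

\subsection{Notation}
We use a \emph{communication norm} $|\cdot|$ and a \emph{control norm}
$\|\cdot\|$ on $\real^d$. Each of them is either the Euclidean or the infinity
norm. Hence both $|x|$ and $\|x\|$ lie between $\nI{x}$ and $\|x\|_2$, and
$\|x\|_2\le\|x\|_1\le d\nI{x}$. Points are ordered lexicographically, and all
arbitrary choices are made by fixed rules common to the agents.

The graph $\GG(P)$ of a configuration $P=(\ag p1,\dots,\ag pn)$ joins $i\ne j$
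when $|\ag pi-\ag pj|\le1$. It is the disk graph or the cube graph. Distances
in it are counted in \emph{hops}, and $D(P)$ is its diameter. We call $P$
\emph{connected} if $\GG(P)$ is. Finally, we set
\[
f_P(x)=\max_i\|x-\ag pi\|,\qquad R(P)=\min_x f_P(x).
\]

\subsection{Network model}
The agents start at time $0$ from a connected configuration $P$. We call
$\ag pi=\ag pi(0)$ the \emph{home} of agent $i$. Every agent has logic
variables and reads its position in a common frame. In round $t=0,1,\dots$ it
exchanges messages with its neighbors in the current graph, updates its logic
variables, and then moves by
\[
\ag pi(t+1)=\ag pi(t)+\ag ui(t),\qquad \|\ag ui(t)\|\le\eps .
\]
In the notation of~\cite{NB06}, $\eps=r_{\textup{ctr}}/r_{\textup{cmm}}$. We
assume $0<\eps\le1$. A \emph{control and communication law} specifies the
messages, updates and inputs as functions of the position, the logic variables
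and (for the last two) the messages received. Memory refers to what an agent
keeps between rounds.

Our law knows only $d$, $\eps$ and the two norms. It uses messages only
through the set formed by those received and the agent's own. Agents with the
same home therefore act as a single agent. In analyzing our law we may thus
assume that homes are distinct, regard $P$ as a set, and use homes as labels.

In \emph{flooding a maximum}, every agent holds an element of a totally
ordered set, and in each round replaces it by the largest element held by
itself or a neighbor. On a fixed graph, after $m$ rounds it holds the maximum
of the initial elements within $m$ hops. If the graph varies but always
contains a fixed connected spanning graph of diameter at most $m$, then after
$m$ rounds it holds the global maximum. Minima are flooded in the same way.

\subsection{Rendezvous time and delay}
\begin{definition}[Delay and approximation factor]
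The \emph{rendezvous time} $T(\CC,P)$ of a law $\CC$ is the first time from
which all agents always coincide, or $\infty$ if there is none. Let $T^*(P)$
be the least rendezvous time over all admissible inputs. The \emph{delay} is
$T(\CC,P)-T^*(P)$. The \emph{approximation factor} of $\CC$ is the supremum of
$T(\CC,P)/T^*(P)$ over all $n$ and all connected $P$ with $R(P)>0$.
\end{definition}

The task in~\cite{NB06} formally asks only that neighbors coincide. We require
a single meeting point, which the laws of~\cite{NB06} also achieve.

\section{Centralized rendezvous with inexact centers}\label{sec:central}
All agents can reach $x$ at time $T$ exactly when $f_P(x)\le\eps T$. Hence
$T^*(P)=\lceil R(P)/\eps\rceil$. We now show that a sequence of approximate
centers is almost as good as an exact one.

In this section $Q=(\ag q1,\dots,\ag qn)$ is a configuration, $f=f_Q$, and
$R=R(Q)>0$. Given targets $\xi_1,\xi_2,\dots$, the agents start from $Q$ with
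$\lambda_0=1$, and in their $t$th step they use
\begin{equation}\label{eq:motion}
\begin{gathered}
\mu_t=\min\{\lambda_{t-1},\eps/f(\xi_t)\},\qquad
\lambda_t=\lambda_{t-1}-\mu_t,\\
\ag ui=\mu_t(\xi_t-\ag qi).
\end{gathered}
\end{equation}
Note that the input involves the starting position $\ag qi$, and not the
current one.

\begin{lemma}[Cost of inexact centers]\label{lem:motion}
The inputs \eqref{eq:motion} are admissible and preserve all edges of
$\GG(Q)$. If $S=\sum_{t\ge1}(f(\xi_t)-R)/R$ is finite, then after at most
$R/\eps+S+1$ steps we have $\lambda_t=0$, and the agents coincide and stay at
rest.
\end{lemma}

\begin{proof}
We have $\|\ag ui\|\le\mu_tf(\xi_t)\le\eps$. By induction, after $t$ steps the
positions of $i$ and $j$ differ by $\lambda_t(\ag qi-\ag qj)$, with
$0\le\lambda_t\le1$. So edges are preserved, and $\lambda_t=0$ means
rendezvous. If $\lambda_m>0$, then $\mu_t=\eps/f(\xi_t)$ for all $t\le m$, and
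these numbers add up to less than $1$. Since $1/y\ge1-(y-1)$ for $y>0$,
\[
\frac R\eps>\sum_{t=1}^m\frac R{f(\xi_t)}\ge m-S .\qedhere
\]
\end{proof}

The targets will come from the ellipsoid method. We use the following
classical fact \cite[Section~3.1]{GLS}. If $E\subset\real^d$ is an ellipsoid
with center $x$ and $g\ne0$, then $\{y\in E: g\cdot(y-x)\le0\}$ lies in an
explicitly computable ellipsoid of volume at most $e^{-1/(2d+2)}\vol E$. For
$d=1$ one takes the half interval.

Let $x_0$ be the center of the minimal enclosing orthotope of $Q$, that is,
its smallest axis-parallel enclosing box, and let $2r$ be the longest side.
Let $E_0$ be the Euclidean ball with center $x_0$ and radius $2d^2r$. Given
$E_k$ with center $x_k$, take a point $q$ of $Q$ farthest from $x_k$ in the
control norm, and a subgradient $g_k$ of $\|\cdot\|$ at $x_k-q$. Since $R>0$,
we have $x_k\ne q$ and $g_k\neq0$. Let $E_{k+1}$ be the ellipsoid obtained
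from $E_k$ and $g_k$. The next lemma is the standard convergence estimate,
proved here to fix the constants.

\begin{lemma}[Accuracy of the targets]\label{lem:ellipsoid}
Let $a=1/(2d(d+1))$. For all $k\ge1$,
\[
\min_{j<k}f(x_j)\le R\,(1+4d^2e^{-ak}).
\]
\end{lemma}

\begin{proof}
We have $r\le R\le f(x_0)\le dr$. A minimizer $x^*$ of $f$ satisfies
$\nI{x^*-x_0}\le R+r\le2dr$, so $x^*\in E_0$. As $f$ is $1$-Lipschitz in the
Euclidean norm, $f\le R+4d^2R$ on $E_0$.

Let $e^{-ak}<\alpha\le1$. The set $x^*+\alpha(E_0-x^*)\subseteq E_0$ has
larger volume than $E_k$. It therefore contains a point
$y\in E_j\setminus E_{j+1}$ for some $j<k$. Then $g_j\cdot(y-x_j)>0$. Since
$g_j$ is a subgradient of $f$ at $x_j$, we get $f(x_j)\le f(y)$. By convexity,
$f(y)\le R+4d^2\alpha R$. Now let $\alpha$ decrease to $e^{-ak}$.
\end{proof}

\section{Distributed contraction and diameter reduction}\label{sec:algs}
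We describe three algorithms. The first achieves rendezvous when a bound on
the graph diameter is known. The second tests such a bound. The third moves
the agents so as to make the diameter small. Each is started by all agents in
the same round.

\subsection{Rendezvous with a known diameter bound}
The \emph{Contract} algorithm carries out the construction of
Section~\ref{sec:central}.
\begin{quote}
\emph{[Informal description]} All agents run the same copy of the ellipsoid
method, with one flooding per iteration. Meanwhile they shrink the
configuration toward the best center found so far.
\end{quote}

\algbox{\emph{Contract}$(H)$.}
{Rendezvous from a configuration $Q$ with $D(Q)\le H$.}
{1: Store the current position $\ag qi$. At rest, flood the minimum and
maximum of each coordinate for $H$ rounds (this is \emph{FloodMEO}
of~\cite{NB06}). If $r=0$, stop. Otherwise compute $E_0$.

2: For $k=0,1,\dots$, execute an \emph{epoch} of $H$ rounds. During it, flood
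the point $\ag qj$ farthest from $x_k$, with ties broken lexicographically. At
its end, compute $f_Q(x_k)$ and $E_{k+1}$.

3: Stay at rest in epoch $0$. In each round of epoch $k\ge1$, make one step of
\eqref{eq:motion}, with target the point among $x_0,\dots,x_{k-1}$ of least
$f_Q$. Stop when $\lambda_t=0$.}

\begin{theorem}[Time of Contract]\label{thm:contract}
Let $Q$ be connected and let $H\ge\max\{1,D(Q)\}$ be an integer. Then
Contract$(H)$ achieves rendezvous in at most $R(Q)/\eps+19d^4H$ rounds.
\end{theorem}

\begin{proof}
Assume $R(Q)>0$, the other case being clear. We argue by induction on the
epochs. If all agents hold the same ellipsoid, target and $\lambda_t$, then
Lemma~\ref{lem:motion} shows that the graph contains $\GG(Q)$ throughout the
epoch. The flooding then gives the same farthest point to everyone, and the
agents still agree in the next epoch. By Lemma~\ref{lem:ellipsoid},
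\[
S\le4d^2H\sum_{k\ge1}e^{-ak}\le 4d^2H/a\le16d^4H .
\]
The motion starts after $2H$ rounds, so the total time is at most
$2H+R(Q)/\eps+16d^4H+1$.
\end{proof}

\subsection{Testing the diameter}
The \emph{FloodTest} algorithm has to give all agents the same answer, whether
or not the proposed bound is right.
\begin{quote}
\emph{[Informal description]} Each agent picks as leader the smallest label
within $h$ hops. It then checks that everybody within $2h+1$ hops made the
same choice.
\end{quote}

\algbox{\emph{FloodTest}$(h)$.}
{Agree on whether the diameter is small.}
{1: At rest, flood the minimum label for $h$ rounds. Call the result
$\ag\ell i$.

2: At rest, flood the minimum and the maximum of the $\ag\ell j$ for $2h+1$
rounds. Accept if the two results are equal, and reject otherwise.}

\begin{lemma}[Correctness of FloodTest]\label{lem:test}
In a connected configuration $Q$, either all agents accept or all reject. If
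$D(Q)\le h$, they accept. If they accept, then $D(Q)\le2h$.
\end{lemma}

\begin{proof}
If $D(Q)\le h$, all the $\ag\ell j$ are equal and everyone accepts. Suppose
that some agent $i$ accepts, and let $i^*$ be the agent with label
$\ag\ell i$. It is within $h$ hops of $i$. Every $j$ within $2h+1$ hops of $i$
has $\ag\ell j=\ag\ell i$, and so is within $h$ hops of $i^*$. Hence no agent
is exactly $h+1$ hops from $i^*$. By connectedness, all agents are within $h$
hops of $i^*$. Thus $D(Q)\le2h$, all the $\ag\ell j$ are equal, and everyone
accepts.
\end{proof}

\subsection{Reducing the diameter}
The \emph{Relocate} algorithm works at an integer length scale $\rho$.
\begin{quote}
\emph{[Informal description]} The network is divided into clusters of radius
about $\rho$ hops. Where few clusters are close together, they stay in place.
Where many are close together, their members are numerous enough to form a
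short tree that reaches all the clusters and trees around them. A message then
needs only $O(\rho)$ hops for each region of size $\rho$.
\end{quote}

We first define where each agent has to go, and then explain how it finds out.
Fix the constants
\[
\kappa=4d\,11^d,\quad K=\kappa^d,\quad \rho_0=8\cdot11^d,\quad
b=8+2\cdot3^d,
\]
and an integer $\rho\ge\rho_0$. The \emph{cell} of index $z\in\integer^d$ is
$\rho(z+[0,1)^d)$. Two cells are \emph{$m$-close} if their indices differ by
at most $m$ in every coordinate. Points at most $m\rho$ hops apart lie in
$m$-close cells. The \emph{color} of a cell is its index modulo $3$, and the
colors are numbered $1,\dots,3^d$. The following construction applies to any
finite set $P$, connected or not.

\emph{Seeds and clusters.} Scan $P$ by increasing color, and lexicographically
within a color. A point becomes a \emph{seed} if no earlier seed is within
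$2\rho$ hops of it in $\GG(P)$. So seeds are more than $2\rho$ hops apart, and
every point is within $2\rho$ hops of a seed. Assign each point to the seed
nearest in hops, taking the lexicographically first in case of a tie. The
points assigned to a seed form its \emph{cluster}.

\emph{Teams and anchors.} A cell is \emph{heavy} if it contains at least $K$
seeds, and \emph{light} otherwise. The \emph{team} of a heavy cell is the
union of the clusters of its seeds. The \emph{anchor} of a seed is the seed
itself if its cell is light, and the center of its cell otherwise. Each cell
contains at most $K$ anchors.

\emph{Relay sets.} For a heavy cell $Z$, let $Z^+$ be the union of the $11^d$
cells that are $5$-close to $Z$. Divide $Z^+$ into $11^dK$ subcubes of side
$\rho/\kappa$. Join their centers by a spanning tree of axis-parallel segments
of length $\rho/\kappa$. Join each anchor in $Z^+$ to the center of its
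subcube by one more segment. Cut each segment into $\lceil d\rho/\kappa\rceil$
equal pieces. The endpoints of the pieces form the \emph{relay set} $Y_Z$.

There are at most $2\cdot11^dK$ segments, each of length at most
$d\rho/\kappa$ in the norm $\|\cdot\|_1$. Hence $\GG(Y_Z)$ is connected, and
\begin{equation}\label{eq:relay}
\#Y_Z\le2\cdot11^dK\Big(\frac{d\rho}\kappa+2\Big)
=\frac{K\rho}2+\frac{K\rho_0}2\le K\rho .
\end{equation}

\emph{Stations.} If the seed of $p$ lies in a light cell, the \emph{station}
of $p$ is $\sigma_P(p)=p$. If $p$ is the $j$th member of the team of $Z$ in
lexicographic order, then $\sigma_P(p)$ is the point of $Y_Z$ of rank
$\min\{j,\#Y_Z\}$. We write $\sigma(P)$ for the configuration in which every
agent is at its station.

\begin{theorem}[Diameter reduction]\label{thm:stations}
For every finite set $P$ and every $p\in P$:
\begin{enumerate}
\item $\nI{\sigma_P(p)-p}\le8\rho$;
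\item $\sigma_P(p)=\sigma_{P'}(p)$, where
$P'=\{p'\in P:\nI{p'-p}\le b\rho\}$;
\item if $P$ is connected, then so is $\sigma(P)$, and
\[
D(\sigma(P))\le5K\rho\,\big(2R(P)/\rho+2\big)^d .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) A member of the team of $Z$ lies in a cell $2$-close to $Z$, and its
station lies in a cell $5$-close to $Z$.

(ii) Whether a point becomes a seed depends only on the points and the earlier
seeds in the cells $2$-close to its own. Apart from its own cell, none of
these cells has its color. By induction on $j$, the seeds in a cell of color
$j$ are determined by the points of $P$ in the cells $2j$-close to it.

The seed of $p$ is determined by the points and seeds in the cells $2$-close
to that of $p$, and it lies in one of these cells, say $Z$. The team of $Z$ is
determined by the points and seeds in the cells $4$-close to $Z$. The set
$Y_Z$ is determined by the seeds in the cells $5$-close to $Z$. Hence
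$\sigma_P(p)$ is determined by the points of $P$ in the cells
$(7+2\cdot3^d)$-close to that of $p$. All these points belong to $P'$.

(iii) We begin with two facts on clusters. Suppose that $p$ is assigned to
$s$, and that $p'$ lies on a shortest path from $p$ to $s$. Then $s$ is a
nearest seed of $p'$, and every nearest seed of $p'$ is a nearest seed of $p$.
So $p'$ is assigned to $s$ as well. Thus each cluster induces a connected
graph of diameter at most $4\rho$.

Next, every point within $\rho$ hops of a seed belongs to the cluster of that
seed. If there are at least two seeds, then by connectedness each cluster has
more than $\rho$ points. So the team of a heavy cell $Z$ has at least $K\rho$
members. By \eqref{eq:relay}, it occupies every point of $Y_Z$.

Call a \emph{block} either a team or a cluster whose seed lies in a light
cell. The blocks partition the agents. In $\GG(\sigma(P))$ every block induces
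a connected graph, of diameter at most $K\rho$ for a team and at most $4\rho$
otherwise.

Consider an edge of $\GG(P)$ whose endpoints lie in different blocks, and let
$s,s'$ be their seeds. We claim that the two blocks are adjacent in
$\GG(\sigma(P))$. If both seeds lie in light cells, the edge is still there.
Otherwise, say that $s$ lies in a heavy cell $Z$. The seeds are at most
$4\rho+1\le5\rho$ hops apart, so the anchor of $s'$ lies in $Z^+$ and belongs
to $Y_Z$. It is therefore occupied by a member of the team of $Z$. It is also
occupied by a member of the block of $s'$. Indeed, if the cell $Z'$ of $s'$ is
light, then $s'$ has not moved, and if $Z'$ is heavy, then its center belongs
to $Y_{Z'}$. This proves the claim, so $\sigma(P)$ is connected.

Any two agents are now joined by a path that visits each block at most once.
So $D(\sigma(P))$ is at most the sum, over the blocks, of one plus their
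diameter. The blocks with seeds in a given cell contribute at most
$K(4\rho+1)$ if the cell is light, and at most $K\rho+1$ if it is heavy. Both
numbers are at most $5K\rho$. Finally, $P$ lies in a cube of side $2R(P)$,
which meets at most $(2R(P)/\rho+2)^d$ cells.
\end{proof}

By statement (ii), an agent only needs the homes near its own. Their owners
may be very many hops away, so the agents collect this information by meeting.
Put $w=3b\rho$. For $e\in\{0,1\}^d$, let $m_e(p)$ be obtained by rounding $p$,
coordinate by coordinate, to a nearest point of $w(e+2\integer^d)$. Let $x(p)$
be obtained by rounding $p$ in the same way to $w\integer^d$, and let $e(p)$
be the vector $e$ for which $x(p)\in w(e+2\integer^d)$.

\algbox{\emph{Relocate}$(h)$, for $\rho=\lfloor\eps h\rfloor\ge\rho_0$.}
{Move from the home $p$ to the station $\sigma_P(p)$.}
{1: For each $e\in\{0,1\}^d$ in turn, travel to $m_e(p)$ in exactly $6dbh$
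rounds, and then spend one round broadcasting $p$. When $e=e(p)$, form $P'$
from $p$ and the homes received, and store $\sigma_{P'}(p)$.

2: Travel to the stored point in exactly $6dbh$ rounds.}

\begin{lemma}[Correctness of Relocate]\label{lem:relocate}
Relocate$(h)$ takes the network from $P$ to $\sigma(P)$ with admissible
inputs. The agents can return home in another $6dbh$ rounds.
\end{lemma}

\begin{proof}
If $\nI{p'-p}\le b\rho$, then $\nI{p'-x(p)}\le w/3+w/2<w$. Hence
$m_{e(p)}(p')=x(p)$. So at the meeting $e(p)$ all agents with homes in $P'$
stand at $x(p)$, and by Theorem~\ref{thm:stations}(ii) the stored point is
$\sigma_P(p)$. Every destination of the agent is within $w$ of $p$ in the
infinity norm. Hence every trip has length at most $2dw=6db\rho\le6dbh\,\eps$
in the control norm.
\end{proof}

\section{A control and communication law with optimal delay}\label{sec:law}
The right scale $\rho$ depends on $R(P)$, which the agents do not know. The
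\emph{relocate-and-contract} law $\CCRC$ finds it by doubling.
\begin{quote}
\emph{[Informal description]} In phases of doubling length, the agents test
the diameter of their graph, first at home and then at their stations. At the
first successful test they contract. Very small configurations are recognized
at the start and solved directly.
\end{quote}
In the formal description, $M=5\cdot4^dK$.

\algbox{$\CCRC$.}
{Rendezvous from any connected configuration.}
{1: In round $0$, broadcast the home. Let $P_i$ consist of the homes of $i$
and of its neighbors. If $R(P_i)\le1/(2d)$, head at full speed for a minimizer
of $f_{P_i}$. Otherwise stay at rest and broadcast an alarm in round $1$.

2: If no alarm is sent or received in round $1$, continue to the minimizer and
stop there. Otherwise return home in round $1$ and go to step 3.

3: For $h=1,2,4,\dots$, execute \emph{phase} $h$:

\quad a: Run \emph{FloodTest}$(h)$. On acceptance, run \emph{Contract}$(2h)$
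and stop.

\quad b: If $\lfloor\eps h\rfloor\ge\rho_0$, run \emph{Relocate}$(h)$ and then
\emph{FloodTest}$(Mh)$. On acceptance, run \emph{Contract}$(2Mh)$ and stop. On
rejection, return home in $6dbh$ rounds.}

A message is an alarm or at most two points of $\real^d$. Between rounds an
agent keeps one ellipsoid and a fixed number of points, scalars and counters,
that is, $O(d^2)$ numbers.

\subsection{Time complexity of $\CCRC$}
We can now state the main result.

\begin{theorem}[Uniform approximation of minimum time]\label{thm:main}
For every $d\ge1$ there is a constant $C$ with the following property. For
either communication norm, either control norm, every $\eps\in(0,1]$ and every
connected configuration $P$,
\[
T(\CCRC,P)\le T^*(P)+C\min\{D,\;R^d,\;\eps^{1/d-1}R\},
\]
where $D=D(P)$ and $R=R(P)$. In particular, the delay is at most $Cn$ for all
$\eps$, and for all $n$
\[
T(\CCRC,P)\le(1+C\eps^{1/d})\,T^*(P).
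\]
\end{theorem}

The proof uses a lemma on the first two rounds.

\begin{lemma}\label{lem:start}
If $R\le1/(2d)$, then $T(\CCRC,P)=T^*(P)$. Otherwise all agents start step 3
from home at time $2$, and $D\le2(4dR)^d$.
\end{lemma}

\begin{proof}
Any two agents in a ball of radius $1/(2d)$ of the control norm are neighbors.
So if $R\le1/(2d)$, then $P_i=P$ for all $i$, no alarm is sent, and all agents
go straight to the same minimizer of $f_P$.

Let $R>1/(2d)$, and let $i$ send no alarm. Then $P_i\ne P$. By connectedness,
some neighbor $j$ of $i$ has a neighbor outside $P_i$. Thus $P_j$ contains two
nonadjacent points, so $j$ stays at home and sends an alarm. After its first
move, $i$ is still in the ball of radius $R(P_i)$ around its target, and this
ball contains the home of $j$. Hence $i$ receives the alarm and steps back.

Finally, $P$ is covered by at most $(2dR+1)^d\le(4dR)^d$ cubes of side $1/d$.
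The agents in one such cube are pairwise adjacent, so a shortest path contains
at most two of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:start} we may assume $R>1/(2d)$. By
Lemma~\ref{lem:relocate} and Theorem~\ref{thm:stations}(iii), every test takes
place in a connected configuration. By Lemma~\ref{lem:test}, the agents
therefore take the same decisions at the same times, and \emph{Contract} is
called with a valid diameter bound. Apart from \emph{Contract}, phase $h$
lasts at most $C_1h$ rounds, where $C_1$ depends only on $d$.

We claim that some test accepts in any executed phase with
\[
h\ge h_0:=\min\big\{D,\;(\rho_0+1+\eps^{1/d}R)/\eps\big\}.
\]
If $h\ge D$, the test in step 3a accepts. Otherwise
$\rho=\lfloor\eps h\rfloor\ge\rho_0+\eps^{1/d}R$, so that
$2R/\rho+2\le4\eps^{-1/d}$. Theorem~\ref{thm:stations}(iii) gives
\[
D(\sigma(P))\le5K\rho\,4^d/\eps\le Mh,
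\]
and the test in step 3b accepts if it is reached. This proves the claim. Since
$h_0\ge1$, the last phase has $h\le2h_0$.

In that phase \emph{Contract} starts from $Q=P$ or $Q=\sigma(P)$, with
$H\le2Mh$. By Theorem~\ref{thm:stations}(i), in both cases
$R(Q)\le R+8d\eps h$. Theorem~\ref{thm:contract} now yields
\begin{align*}
T(\CCRC,P)&\le2+2C_1h+R/\eps+8dh+38d^4Mh\\
&\le T^*(P)+C_2h_0,
\end{align*}
where $C_2$ depends only on $d$.

It remains to compare $h_0$ with the three terms of the minimum. We have
$h_0\le D\le2(4d)^dR^d$. If $\eps^{1/d}R\ge1$, then
$h_0\le(\rho_0+2)\eps^{1/d-1}R$ by the definition of $h_0$. If
$\eps^{1/d}R<1$, then $R^d\le\eps^{1/d-1}R$, and so
$h_0\le2(4d)^d\eps^{1/d-1}R$. The last two assertions follow from $D<n$ and
$R/\eps\le T^*(P)$.
\end{proof}

\begin{remark}
The law differs from those of~\cite{NB06} in three respects, all allowed by
the model. Its grids use the origin of the common frame. The graph may be
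disconnected during the trips of step 3b. And the meeting point need not be
exactly the center of the initial enclosing shape.
\end{remark}

\subsection{A lower bound for arbitrary laws}
In this subsection $d\ge2$. We set $\nu=d$ if the control norm is Euclidean,
and $\nu=d-1$ if it is the infinity norm. The communication norm is either of
the two. A law may now use identifiers, unlimited messages and memory, and
random choices. It may also know $n$ and $R(P)$. For a randomized law,
$T(\CC,P)$ stands for the expected rendezvous time.

\begin{theorem}[Unavoidable delay]\label{thm:lower}
There is $c>0$, depending only on $d$, with the following property. Let
$\eps\in(0,1]$, $N\ge1$, $R_0>0$, and
\[
X=\min\{N,\;R_0^\nu,\;\eps^{1/\nu-1}R_0\}.
\]
For every law $\CC$ there is a connected configuration $P$ of at most $N$
agents, with $R(P)\le R_0$, such that
\[
T(\CC,P)\ge T^*(P)+cX-2 .
\]
\end{theorem}

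We use two configurations that differ only at the far end of a long winding
path. Let $s\ge4$ be an integer, let $k\ge9$ be odd, and put $L=s(k-1)$ and
$m=k^\nu-1$. List the points of $\{0,s,\dots,L\}^\nu\times\{0\}^{d-\nu}$ as
$v_0,\dots,v_m$, so that consecutive points are adjacent in the lattice
$s\integer^d$, $v_0=0$, and $v_m$ is the opposite corner. Such a list is built
by induction on $\nu$, by traversing the $k$ layers alternately forward and
backward. It ends at the opposite corner because $k$ is odd.

The \emph{body} consists of the integer points of the segments
$S_j=[v_{j-1},v_j]$, $1\le j\le m$. With $e_1,\dots,e_d$ the standard basis,
put
\begin{align*}
z_1&=v_m+Le_1,& z_2&=v_m+Le_2 &&\text{if }\nu=d,\\
z_1&=v_m+Le_d,& z_2&=v_m-Le_d &&\text{if }\nu=d-1.
\end{align*}
For $a=1,2$, the configuration $P^a$ consists of the body and of a
\emph{tail}, formed by the integer points of $(v_m,z_a]$. Both configurations
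are connected and have $sm+1+L\le2sk^\nu$ agents. Body agents have the same
identifiers in both. Let $o$ be the agent with home $0$.

The next lemma shows that, for a while, information has to follow the body, no
matter how the agents move.

\begin{lemma}[Slow propagation]\label{lem:slow}
Let $\tau$ be an integer with $0\le\tau\le\min\{s/(4\eps),\,sk^\nu/12\}$. Under
any deterministic law, the position of $o$ at time $\tau$ is the same in the
evolutions from $P^1$ and $P^2$.
\end{lemma}

\begin{proof}
Let $t_i$ be the first time at which the position or the logic variables of
agent $i$ differ in the two evolutions. Tail agents have $t_i=0$, and body
agents have $t_i\ge1$. Suppose that $t_o\le\tau$.

For a body agent $i$ with $t_i\le\tau$, let $y_i$ be its position at time
$t_i-1$, which is common to both evolutions. In round $t_i-1$, in at least one
of the evolutions, $i$ has a neighbor $j$ with $t_j<t_i$. Otherwise it would
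have the same neighbors and receive the same messages in both. In that
evolution the homes of $i$ and $j$ satisfy
\begin{equation}\label{eq:homes}
\nI{\ag pi-\ag pj}\le1+2\eps\tau\le1+s/2<s .
\end{equation}
If $j$ is a body agent, it was at $y_j$ at time $t_j-1$, and so
\begin{equation}\label{eq:speed}
\nI{y_i-y_j}\le1+\eps(t_i-t_j)\le2(t_i-t_j).
\end{equation}
Start from $o$ and pass repeatedly from $i$ to $j$, until $j$ is a tail agent.
This gives a finite chain of body agents with decreasing times $t_i$.

Give each body agent the smallest \emph{index} $l$ such that $S_l$ contains
its home. Disjoint edges of the lattice $s\integer^d$ are at least $s$ apart
in the infinity norm. So by \eqref{eq:homes} the index changes by at most one
at each step of the chain. The first index is $1$. The last is $m$, because
the tails lie on lattice edges disjoint from $S_1,\dots,S_{m-1}$.

Take the first members of the chain with indices $1,3,\dots,m-1$. They occur
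in this order. Two successive ones have homes at least $s$ apart, so their
points $y_i$ are at least $s-2\eps\tau\ge s/2$ apart. Summing \eqref{eq:speed}
along the chain between them shows that their times differ by at least $s/4$.
Since $k^\nu\ge9$, it follows that
\[
t_o>\Big(\frac m2-1\Big)\frac s4=\frac{s(k^\nu-3)}8
\ge\frac{sk^\nu}{12}\ge\tau,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first show that $o$ cannot move well for both configurations. The set $P^a$
contains $0$ and $z_a$, and it lies in the orthotope with these two opposite
corners. Hence both configurations have the radius $R=\|z_a\|/2$. This equals
$L\sqrt{d+3}/2$ if $\nu=d$, and $L/2$ otherwise. In both cases $s\le R\le dsk$.

If $\nu=d$, let $g_a=z_a/\|z_a\|$, so that $g_1\cdot g_2=(d+2)/(d+3)$.
Otherwise let $g_1=e_d$ and $g_2=-e_d$. Put $\eta=1/(4(d+3))$. In both cases,
for all $x\in\real^d$,
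\begin{equation}\label{eq:dual}
\begin{gathered}
g_a\cdot x\le\|x\|,\qquad g_a\cdot z_a=2R,\\
\tfrac12(g_1+g_2)\cdot x\le(1-\eta)\|x\| .
\end{gathered}
\end{equation}

Consider a deterministic law with rendezvous times $T_1,T_2$ from $P^1,P^2$.
Take $\tau$ as in Lemma~\ref{lem:slow}, and let $y$ be the common position of
$o$ at time $\tau$. Then $\|y\|\le\eps\tau$, and $T_a\ge R/\eps\ge\tau$. If
$T_a$ is finite and the agents are at $x$ at that time, then
\begin{align*}
2R&=g_a\cdot y+g_a\cdot(x-y)+g_a\cdot(z_a-x)\\
&\le g_a\cdot y+\eps(T_a-\tau)+\eps T_a .
\end{align*}
Averaging over $a$ and using \eqref{eq:dual}, we obtain
\begin{equation}\label{eq:avg}
\tfrac12(T_1+T_2)\ge R/\eps+\eta\tau/2 .
\end{equation}
This also holds if some $T_a$ is infinite. For a randomized law it holds for
each outcome of the random choices, and hence in expectation. So one of the two
configurations has delay at least $\eta\tau/2-1$.

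We now choose the parameters. Let $\beta=(36d)^{-d}$, $c=\eta\beta/24$ and
$Y=\lfloor\beta X\rfloor$. If $Y<4$, then $cX<2$ and a single agent proves the
claim. Otherwise put
\[
s=\max\{4,\lceil\eps Y\rceil\}\le Y,\qquad \theta=(Y/s)^{1/\nu}\ge1,
\]
and let $k$ be the least odd integer with $k\ge\max\{9,\theta\}$. Then
$k\le9\theta$, so $Y\le sk^\nu\le9^\nu Y$. The number of agents is at most
$2\cdot9^d\beta N\le N$. Since $s\le4\max\{1,\eps Y\}$,
\begin{align*}
R\le9d\,s^{1-1/\nu}Y^{1/\nu}
&\le36d\max\{Y^{1/\nu},\,\eps^{1-1/\nu}Y\}\\
&\le36d\,\beta^{1/\nu}R_0\le R_0 .
\end{align*}
Finally, $\tau=\lfloor Y/12\rfloor$ satisfies the hypothesis of
Lemma~\ref{lem:slow}, and $\tau\ge\beta X/12-1$. Hence
$\eta\tau/2-1\ge cX-2$.
\end{proof}

\begin{corollary}[Price of limited communication]
Let $d\ge2$ and $\eps\in(0,1]$.
\begin{enumerate}
\item For Euclidean inputs, consider the connected configurations with at most
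$N$ agents and radius at most $R_0$. The best worst case delay over them lies
between $cX-2$ and $CX$, where $X=\min\{N,R_0^d,\eps^{1/d-1}R_0\}$.
\item For Euclidean inputs, the best approximation factor lies between
$1+c\eps^{1/d}$ and $1+C\eps^{1/d}$.
\item For inputs bounded in the infinity norm, it lies between
$1+c\eps^{1/(d-1)}$ and $1+C\eps^{1/d}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main}, and the lower bound in
(i) is Theorem~\ref{thm:lower}. For (ii) and (iii), apply that theorem with
$R_0$ large and $N\ge R_0^\nu$, so that $X=\eps^{1/\nu-1}R_0$. Since
$T^*(P)\le R_0/\eps+1$, the approximation factor of any law is at least
\[
1+\frac{c\,\eps^{1/\nu-1}R_0-2}{R_0/\eps+1}.
\]
This tends to $1+c\eps^{1/\nu}$ as $R_0\to\infty$.
\end{proof}

\section{Conclusions}\label{sec:concl}
Agents with limited range can meet within a factor $1+O(\eps^{1/d})$ of the
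centralized minimum time, whatever their number and their connected initial
configuration. For Euclidean inputs and $d\ge2$, no law has a better rate. For
inputs bounded in the infinity norm, we have not closed the gap between the
exponents $1/d$ and $1/(d-1)$. Our constants grow quickly with $d$ and have
not been optimized. We also do not know whether the same rate can be reached
without a common origin, or while keeping the graph connected at all times.

\begin{thebibliography}{99}\small
\bibitem{Ando} H.~Ando, Y.~Oasa, I.~Suzuki, and M.~Yamashita, ``Distributed
memoryless point convergence algorithm for mobile robots with limited
visibility,'' \emph{IEEE Trans. Robotics and Automation}, vol.~15, 1999.

\bibitem{NB06} G.~Notarstefano and F.~Bullo, ``Distributed consensus on
enclosing shapes and minimum time rendezvous,'' in \emph{IEEE Conf. on
Decision and Control}, 2006. arXiv:math/0609169.

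\bibitem{NB11} G.~Notarstefano and F.~Bullo, ``Distributed abstract
optimization via constraints consensus: Theory and applications,'' \emph{IEEE
Trans. Automatic Control}, vol.~56, 2011. arXiv:0910.5816.

\bibitem{HC} C.~Hu and Z.~Chen, ``Distributed MIN-MAX optimization application
to time-optimal consensus: An alternating projection approach,''
arXiv:1406.2459, 2014.

\bibitem{Castenow} J.~Castenow \emph{et al.}, ``A unifying approach to
efficient (near)-gathering of disoriented robots with limited visibility,''
arXiv:2206.07567, 2022.

\bibitem{KKM} B.~Kempkes, P.~Kling, and F.~Meyer auf der Heide, ``Optimal and
competitive runtime bounds for continuous, local gathering of mobile robots,''
in \emph{Proc. SPAA}, 2012.

\bibitem{PS} P.~Poudel and G.~Sharma, ``Time-optimal gathering under limited
visibility with one-axis agreement,'' \emph{Information}, vol.~12, art.~448,
2021.

\bibitem{HMZ} P.~Hegarty, A.~Martinsson, and D.~Zhelezov, ``A variant of the
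multi-agent rendezvous problem,'' arXiv:1306.5166, 2013.

\bibitem{Lynch} N.~A. Lynch, \emph{Distributed Algorithms}. Morgan Kaufmann,
1996.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric
Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{AGLP} B.~Awerbuch, A.~V. Goldberg, M.~Luby, and S.~A. Plotkin,
``Network decomposition and locality in distributed computation,'' in
\emph{Proc. FOCS}, 1989.

\bibitem{Few} L.~Few, ``The shortest path and the shortest road through $n$
points,'' \emph{Mathematika}, vol.~2, 1955.

\bibitem{BNA} M.~B\"urger, G.~Notarstefano, and F.~Allg\"ower, ``A polyhedral
approximation framework for convex and robust distributed optimization,''
arXiv:1303.6092, 2013.

\bibitem{VWW} S.~S. Vempala, R.~Wang, and D.~P. Woodruff, ``The communication
complexity of optimization,'' arXiv:1906.05832, 2019.

\bibitem{Collins} A.~Collins, J.~Czyzowicz, L.~Gasieniec, and A.~Labourel,
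``Tell me where I am so I can meet you sooner,'' in \emph{Proc. ICALP}, 2010.
\end{thebibliography}

\end{document}
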